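\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{\textbf{Claim}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lvb}{\mathcal{L}_{\mathsf{vb}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm{d}}

\title{An Exponential Separation between ELBO and Likelihood Training,\\
with a Rigidity Theorem for Diffusion Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
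\maketitle

\begin{abstract}
Diffusion generative models are trained on an evidence lower bound (ELBO) in place of the likelihood. \citet{liyan} justified this substitution when the networks can represent the true scores. We study how far the justification extends to restricted classes of networks. First, we construct a distribution on $\R^d$ that a diffusion model with polynomial-size two-layer ReLU networks generates almost exactly, but on which every ELBO minimizer over two-layer networks of norm up to $e^{d/50}$ outputs essentially white noise. No complexity assumption is used. Second, for an arbitrary architecture with $S$ bits per step, ELBO training fails on data that a $T$-step model generates with $\widetilde O(1+S/T)$ neurons per step. Third, we characterize the finite-dimensional linear score classes for which the ELBO minimizer always maximizes the likelihood. These classes generate only Gaussians. Every other such class generates, exactly, a distribution that ELBO training does not recover from infinitely many samples.
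\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Score-based generative models produce new data by reversing a noising process \citep{sohl,ho,songsde}. A sample $X_0\sim q_0$ is corrupted until its law is close to the standard Gaussian $\gamma$, and a sampler retraces the steps:
\[
X_0\longrightarrow X_1\longrightarrow\cdots\longrightarrow X_T,
\qquad
Y_T\longrightarrow Y_{T-1}\longrightarrow\cdots\longrightarrow Y_0 .
\]
In a denoising diffusion probabilistic model (DDPM), each reverse step calls a network $s_t$. The goal is to make the law of $Y_0$ close to $q_0$. The networks, however, are trained on the evidence lower bound (ELBO), which asks each $s_t$ to approximate the score function of $X_t$.

\citet{liyan} asked why this surrogate works. They proved a formula expressing $\log q_0$ through the scores of the forward process. From it they deduced that the minimizer of the ELBO objective nearly minimizes the true objective, the KL divergence from $q_0$ to the law of $Y_0$. Their argument concerns the ideal case in which the networks equal the true scores.

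A practical class of networks is restricted, and one would like the same conclusion there: ELBO training should do about as well as the best generator in the class. At the very least, it should succeed when the class contains a generator for the data. This does not follow from the ideal case, because a sampler can produce $q_0$ using networks that are not the scores of $q_0$.

We show that even this weakest extension fails. Write $\cL$ for the true objective. For a class containing all two-layer networks of norm at most $e^{d/50}$, we construct data for which
\[
\inf_{\text{class}}\cL\le e^{-cd},
\qquad\text{while}\qquad
\cL(\text{any ELBO minimizer})\ge cd .
\]
We then prove a polynomial separation that holds for every architecture. Finally, for finite-dimensional linear classes, we give a necessary and sufficient condition for the conclusion of \citet{liyan} to survive, and the condition forces the model to be Gaussian. Section~\ref{sec:main} states these results and compares them with earlier work, and Section~\ref{sec:impl} draws consequences.

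\section{Problem set-up}

We write $|\cdot|$ for the Euclidean norm and $\mu(\varphi)$ for $\int\varphi\,\dd\mu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. The adjoint of the gradient in $L^2(\gamma)$ is
\[
\delta u(x)\coloneqq x\cdot u(x)-\operatorname{div}u(x),
\]
and the Ornstein--Uhlenbeck (OU) semigroup is $P_\tau\varphi(x)\coloneqq\E_{Z\sim\gamma}\,\varphi(e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z)$.

\subsection{The DDPM and its two objectives}

Fix $\beta_1,\ldots,\beta_T\in(0,1/2]$, and put $\alpha_t=1-\beta_t$ and $\overline\alpha_t=\prod_{i\le t}\alpha_i$. The forward process is $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}W_t$ with independent $W_t\sim\gamma$. Its law at step $t$ is $q_t=f_t\gamma$. We parametrize the score network as $s_t(x)=-x+v_t(x)$ and use the sampler of \citet{ho} with noise variance $\beta_t$:
\begin{equation}\label{eq:sampler}
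Y_{t-1}=\frac{Y_t+\beta_ts_t(Y_t)}{\sqrt{\alpha_t}}+\sqrt{\beta_t}Z_t
=\sqrt{\alpha_t}Y_t+\frac{\beta_t}{\sqrt{\alpha_t}}v_t(Y_t)+\sqrt{\beta_t}Z_t,
\end{equation}
where $Y_T,Z_1,\ldots,Z_T$ are independent with law $\gamma$. In the notation of \citet{liyan}, this is the choice $\eta_t=\beta_t$ and $\sigma_t^2=\alpha_t\beta_t$. Let $p_v$ be the law of $Y_0$. The trivial model $v=0$ outputs white noise, that is, the law $\gamma$.

The true objective and its variational bound are
\[
\cL(v)\coloneqq\KL(q_0\,\|\,p_v)\ \le\
\Lvb(v)\coloneqq\KL\big(\mathsf{Law}(X_0,\ldots,X_T)\,\|\,\mathsf{Law}(Y_0,\ldots,Y_T)\big).
\]
The bound $\Lvb$ equals the negative expected ELBO minus the entropy of $q_0$. We call its minimizers over a class \emph{ELBO minimizers}. The following standard computation is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Suppose that $f_0$ is bounded and each $v_t$ is in $L^2(\gamma)$. Put $\omega_t=\beta_t/(2\alpha_t)$ and $R_t(u)=\gamma(f_t|u|^2)-2\langle u,\nabla f_t\rangle$. Then
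\[
\Lvb(v)-\Lvb(0)=\sum_{t=1}^T\omega_tR_t(v_t)
\qquad\text{and}\qquad
\KL(\gamma\,\|\,p_v)\le\sum_{t=1}^T\omega_t\|v_t\|^2 .
\]
For Lipschitz $u$, we also have $R_t(u)=q_t(|u|^2-2\delta u)$.
\end{lemma}

Up to a positive factor and an additive constant, $R_t$ is the usual noise-prediction loss at step $t$.

\subsection{A continuous-time model with linear features}\label{sec:cts}

In continuous time, $q_\tau$ denotes the law of $e^{-\tau}X_0+\sqrt{1-e^{-2\tau}}Z$. This is the forward process of \citet{liyan} at their time $1-e^{-2\tau}$. Let $\cV$ be a finite-dimensional linear space of Lipschitz maps $\R^d\to\R^d$, such as a network with frozen features and a trainable last layer. A measurable path $\tau\mapsto v_\tau\in\cV$ is \emph{admissible} if
\[
\|v\|_\star\coloneqq\sup_{\tau>0}e^\tau\|v_\tau\|<\infty .
\]
The sampler runs from $\tau=\infty$ to $\tau=0$ with drift $-y+2v_\tau(y)$ and noise $\sqrt2\,\dd B$. In integrated form,
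\begin{equation}\label{eq:cts}
Y_\sigma=O_\sigma+2\int_\sigma^\infty e^{-(\tau-\sigma)}v_\tau(Y_\tau)\,\dd\tau,
\end{equation}
where $O$ is a stationary OU process. Again $p_v$ is the law of $Y_0$.

Let $\mathcal Q$ be the set of distributions with a positive density and finite moments of all orders. For $q_0\in\mathcal Q$, the ELBO minimizer is
\begin{equation}\label{eq:vhat}
\widehat v_\tau\coloneqq\mathop{\arg\min}_{u\in\cV}\ q_\tau(|u|^2-2\delta u)\qquad(\tau>0).
\end{equation}
Appendix~\ref{app:rigid} checks that these objects are well defined, that $\widehat v$ is admissible, and that $p_v\in\mathcal Q$.

\section{The gap between the two minimizers}\label{sec:main}

\subsection{Main results}

Let $\cF(r,B)$ be the set of finite sums $\sum_ja_j\varphi_j$ with $a_j\in\R^d$ and $\sum_j|a_j|\le B$. Here each $\varphi_j:\R^d\to\R$ satisfies $|\varphi_j(0)|+\mathsf{Lip}(\varphi_j)\le1$ and depends only on the projection of its input onto some $r$-dimensional subspace, which may vary with $j$. Already $\cF(1,B)$ contains every two-layer network $\sum_ja_j\mathsf{ReLU}(w_j\cdot x+b_j)$, of any width, whose norm $\sum_j|a_j|(|w_j|+|b_j|)$ is at most $B$.

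\begin{theorem}\label{thm:exp}
There is a universal constant $c>0$ such that the following holds for every fixed $C_0$ and all sufficiently large $d$. Suppose that $T\ge2$, that $\beta_1+\beta_2\le3\times10^{-4}$, and that $T,1/\beta_1,1/\beta_2\le d^{C_0}$. Let
\[
\cF=\cF(r,e^{d/50}),\qquad r=\Big\lfloor\frac{d}{200\log(d/\beta_1)}\Big\rfloor .
\]
Then there is a distribution $q_0$ on $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, two-layer ReLU networks of width at most $d^2$ and weights at most $\mathsf{poly}(d,1/\varepsilon)$ achieve $\cL(v)\le\varepsilon$. Moreover, some $v\in\cF(1,e^{d/50})^T$ has $\cL(v)\le e^{-cd}$.
\item[(b)] Every $v\in\cF^T$ satisfies
\[
\KL(\gamma\,\|\,p_v)\le\Lvb(v)-\Lvb(0)+e^{-d/50}.
\]
\item[(c)] If $v\in\cF^T$ and $\Lvb(v)\le\Lvb(0)$, then $\TV(q_0,p_v)\ge1-e^{-cd}$ and $\cL(v)\ge cd$.
\end{enumerate}
\end{theorem}

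The proof is in Section~\ref{sec:proof}. Part (b) says that any model whose ELBO is about as good as that of the trivial model outputs approximately white noise. Hence (c) applies to the ELBO minimizers over every subclass that contains $0$, including subclasses with weights shared across steps. The class $\cF$ also contains sums of arbitrarily deep subnetworks, provided that each reads at most $r\asymp d/\log d$ linear measurements of the input.

A deep network that reads its whole input is not covered by Theorem~\ref{thm:exp}. The next result makes no assumption on the architecture.

\begin{theorem}\label{thm:any}
Let $\cF$ be any set of at most $2^S$ vector fields in $L^2(\gamma)$, where $S\ge1$, and let $\eta\in(0,1)$. Put $k=\lceil\log_2(10S\eta^{-1}\log(e/\beta_1))\rceil$. Suppose that $d\ge k+3$, and that $1\le n<T$ satisfies $1-\overline\alpha_{n+1}\le(10(k+1))^{-2}$. Then there is a distribution $q_0$ with $\TV(q_0,\gamma)\ge1/5$ and the following properties.
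\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, two-layer ReLU networks of width $O(k+2^k/n)$, acting on $k+3$ coordinates, achieve $\cL(v)\le\varepsilon$. Each weight has $O(k+\log(n/\varepsilon)+\max_{t\le n+1}\log(1/\beta_t))$ bits.
\item[(b)] Every $v\in\cF^T$ satisfies $\KL(\gamma\,\|\,p_v)\le4\big(\Lvb(v)-\Lvb(0)\big)+\eta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:any}. To interpret the theorem, take $\eta=1/50$, $S\le\mathsf{poly}(T)$ and the schedule used by \citet{liyan}:
\[
\beta_1=T^{-c_0},\qquad
\beta_{t+1}=\frac{c_1\log T}{T}\min\Big\{\beta_1\Big(1+\frac{c_1\log T}{T}\Big)^t,1\Big\}.
\]
It satisfies $1-\overline\alpha_{n+1}\le T^{-c_0+c_1(n+1)/T}$, so for large $T$ we may take $n\asymp T$. The data are then generated with $\widetilde O(1+S/T)$ bits per step. Yet if $0\in\cF$, Pinsker's inequality shows that every ELBO minimizer over the $S$-bit class has total variation error at least $1/10$. This remains true when $\cF$ contains the small networks that generate the data.

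\subsection{From discrete time to continuous time}

The generators above have large, though polynomial, weights. One might hope that the two objectives agree when the weights are small. For linear classes we can decide this question completely.

\begin{theorem}\label{thm:rigid}
In the setting of Section~\ref{sec:cts}, let $\cW=\{\delta u:u\in\cV\}\subset L^2(\gamma)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $q_0\in\mathcal Q$, the ELBO minimizer $\widehat v$ minimizes $\KL(q_0\,\|\,p_v)$ over all admissible $v$.
\item[(ii)] There is $\rho>0$ such that $p_{\widehat v}=q_0$ whenever $q_0=p_v$ for some $v$ with $\|v\|_\star\le\rho$.
\item[(iii)] Every $w\in\cW$ is a polynomial of degree at most two, with $\nabla w\in\cV$ and $u\cdot\nabla w\in\cW+\R$ for all $u\in\cV$.
\end{enumerate}
When these conditions hold, every $p_v$ is Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. There is no intermediate case. Either the ELBO minimizer is always exactly optimal, or its error is positive on an instance whose optimal error is zero. The second alternative holds for every class that can generate a non-Gaussian distribution, and it occurs with arbitrarily small weights.

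\subsection{Comparison with other results}

The diffusion ELBO is tight at exact scores and loose in general \citep{songml,huang,liyan}. Recently, \citet{khelifa} showed that a model can match the target while having arbitrarily large score error, and \citet{dupuis} studied how to tighten the score matching bound. A loose bound need not have a bad minimizer, and it is the minimizer that we study. The lower bounds for score estimation in \citet{easier} count samples, whereas all our results are at the population level.

The closest work on minimizers is \citet{montanari}. Under a conjectured information--computation gap, they exhibit an easily sampled distribution and drifts that nearly optimize score matching among polynomial-time drifts, yet sample incorrectly. \citet{liu} observed that a sampler with an unconstrained drift can carry out sequential computation, while one following exact $\mathsf{TC}^0$ scores is confined to $\mathsf{TC}^0$. Our generators use this idea of treating sampling steps as layers. Theorem~\ref{thm:exp} does not cover all polynomial-time drifts. In exchange, it is unconditional and exponential, it identifies the output of every near-minimizer, and it finds the good generator inside the class being trained. We are not aware of an earlier separation of this kind. The Fourier estimate in its proof follows the approach of depth separation \citep{eldan,venturi}, and the lower bound in Theorem~\ref{thm:any} uses the familiar device of random sign perturbations.

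Variational training is known to be biased in other models \citep{turner}. \citet{shekhovtsov} characterize the exponential-family autoencoders whose ELBO is tight, which is the nearest analogue of Theorem~\ref{thm:rigid} that we know. When $\cV$ consists of symmetric linear maps, condition (iii) says that the matrices form a Jordan algebra. This structure appears in Gaussian covariance models \citep{jensen}, and \citet{forbes} showed that it makes ordinary score matching agree with maximum likelihood. The main content of Theorem~\ref{thm:rigid} is the necessity of (iii), for arbitrary Lipschitz features.

\section{Implications}\label{sec:impl}

\subsection{Delimiting the guarantee for ELBO training}

An ELBO minimizer $\widehat v$ always satisfies $\cL(\widehat v)\le\inf\Lvb$. If the class contains the scores of a smooth density $q'$, the density formula of \citet{liyan} evaluates $\Lvb$ at those scores as $\KL(q_0\,\|\,q')$, up to discretization. So ELBO training competes with every such distribution \emph{whose scores the class contains}. Theorem~\ref{thm:exp} shows that this benchmark cannot be enlarged to the distributions \emph{that the class generates}. It rules out any general inequality $\cL(\widehat v)\le e^{o(d)}\inf\cL+o(d)$.

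Reweighting the loss does not help. Suppose that each step has its own network, chosen from a class containing $0$. A minimizer for any positive weights then has $R_t(v_t)\le0$ for all $t$, and therefore $\Lvb(v)\le\Lvb(0)$. Our lower bounds thus cover the weights of \citet{liyan} and the simplified loss of \citet{ho}.

\subsection{Identifying inconsistent architectures}

Call $\cV$ \emph{consistent} if it satisfies the conditions of Theorem~\ref{thm:rigid}.

\begin{corollary}\label{cor}
(a) If $\cV$ contains all constant fields and some non-affine field, then it is not consistent.
(b) Let $\cV$ consist of the linear maps whose matrices are supported on a set $E\subset[d]^2$ containing the diagonal. Then $\cV$ is consistent if and only if $E$ is an equivalence relation.
\end{corollary}

\begin{proof}
In (a), $\cW$ contains each coordinate $x_i$. Condition (iii) then makes each component of every $u\in\cV$ a Lipschitz polynomial, hence affine. In (b), the condition $\nabla\cW\subset\cV$ makes $E$ symmetric. If $(i,j),(j,k)\in E$ with $i,j,k$ distinct, then $w=x_ix_j$ and $u=x_ke_j$ give $u\cdot\nabla w=x_ix_k$, so $(i,k)\in E$. Conversely, block-diagonal matrices are closed under products and transposes, which gives (iii).
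\end{proof}

Thus causal masks and nontrivial banded masks are inconsistent even on Gaussian data. The error can also be linear in $d$ with arbitrarily small weights. Take a one-dimensional counterexample for the features $\{1,x,\mathsf{ReLU}(x)\}$ and use it independently in each coordinate. The loss and the sampler both decouple, so the KL error is $d$ times a positive constant.

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:proof}

The data will be a slightly noised Gaussian vector whose signs satisfy a system of parity checks. A sampler can enforce the checks in two steps, while low-dimensional projections reveal almost nothing about them. We state the generator in a form that also serves for Theorem~\ref{thm:any}.

Split the coordinates as $(x,y)\in\R^{d-m}\times\R^m$, and let $k\le d-m$. Given nonnegative integers $A_{ij}$, define
\[
J_i(x)=1+\sum_{j=1}^kA_{ij}\mathbf 1\{x_j<0\}\qquad(1\le i\le m),
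\]
and suppose that these take values in $[N]$. Fix a table of signs $g:[N]\to\{\pm1\}$ and an assignment $\iota:[N]\to[n]$ of at most $\ell$ entries to each step. For independent standard Gaussian vectors $x,w,Z,Z'$, put $t_i=\iota(J_i(x))$ and
\begin{equation}\label{eq:target}
x^{\mathsf{out}}=\sqrt{\overline\alpha_{n+1}}\,x+\sqrt{1-\overline\alpha_{n+1}}\,Z,
\qquad
y_i^{\mathsf{out}}=\sqrt{\overline\alpha_{t_i}}\,g(J_i(x))|w_i|+\sqrt{1-\overline\alpha_{t_i}}\,Z_i'.
\end{equation}

\begin{lemma}\label{lem:gen}
Let $n<T$ and $\overline\alpha_{n+1}\ge1/2$. Let $q$ be the law of \eqref{eq:target}, where we may optionally replace two of the first $k$ coordinates of $x^{\mathsf{out}}$ by fresh standard Gaussians. For every $\varepsilon\in(0,1)$, there are two-layer ReLU networks $v_t$ of width at most $\max\{2k+1,5m\ell\}+4$ such that $\KL(q\,\|\,p_v)\le\varepsilon$. They involve only $x_1,\ldots,x_k$ and $y$. The magnitude and the inverse precision of their weights are bounded by a universal polynomial in $k,m,N,n,1/\varepsilon$ and $\max_{t\le n+1}1/\beta_t$.
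\end{lemma}

We apply the lemma with $m=\lfloor d/10\rfloor$, $k=d-m$, $n=1$, $N=\ell=k+1$, $g(J)=(-1)^{J-1}$ and a matrix $A\in\{0,1\}^{m\times k}$. Let $q_0$ be the law of \eqref{eq:target}. The following claim specifies $A$. The claim and the lemma are proved at the end of this section.

\begin{claim}\label{claim:marg}
There is a choice of $A$ with the following property. Let $z$ be the projection onto any subspace of dimension $2r$, and let $\varphi$ be a measurable function of $z$ with $|\varphi|\le1+|z|^2$. Then $|q_t(\varphi)-\gamma(\varphi)|\le e^{-d/16}$ for all $t$.
\end{claim}

\paragraph{Part (a).} The first assertion is Lemma~\ref{lem:gen}. The degree in $1/\varepsilon$ of the bound on the weights is universal. So for $\varepsilon=e^{-cd}$ with $c$ small, the networks have norm at most $e^{d/50}$.

\paragraph{Part (b).} Let $u=\sum_ja_j\varphi_j\in\cF$ and $B=e^{d/50}$. Each product $\varphi_i\varphi_j$ is a function of a $2r$-dimensional projection $z$, bounded by $1+|z|^2$. Each function
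\[
\delta(a_j\varphi_j)(x)=(a_j\cdot x)\varphi_j(x)-a_j\cdot\nabla\varphi_j(x)
\]
depends on a projection $z$ of dimension $r+1\le2r$, and is bounded by $2|a_j|(1+|z|^2)$. Since $\gamma(\delta u)=0$, Claim~\ref{claim:marg} gives
\[
\big|R_t(u)-\|u\|^2\big|=\big|(q_t-\gamma)(|u|^2-2\delta u)\big|\le(B^2+4B)e^{-d/16}.
\]
We multiply by $\omega_t\le1/2$, sum over $t$ and apply Lemma~\ref{lem:basic}. The total error is at most $3Te^{d/25-d/16}\le e^{-d/50}$ for large $d$.

\paragraph{Part (c).} Before the noise in \eqref{eq:target} is added, the sign pattern lies in a set $\mathcal C\subset\{\pm1\}^d$ of size $2^{d-m}$. Let $E$ be the set of points whose sign pattern is within Hamming distance $d/100$ of $\mathcal C$. The binary entropy of $1/100$ is below $0.081$, so
\[
\gamma(E)\le2^{-m+0.081d}\le2^{1-0.019d}.
\]
Noise at level $\overline\alpha$ flips a sign with probability
\begin{equation}\label{eq:flip}
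\pi^{-1}\arcsin\sqrt{1-\overline\alpha}\le\tfrac12\sqrt{1-\overline\alpha}.
\end{equation}
Here this is at most $\frac12\sqrt{\beta_1+\beta_2}<0.0087$, and the flips are independent. Hoeffding's inequality gives $q_0(E)\ge1-e^{-c'd}$ for a universal $c'>0$. If $\Lvb(v)\le\Lvb(0)$, then (b) and Pinsker's inequality give $p_v(E)\le\gamma(E)+e^{-d/100}$. The total variation bound follows. So does the KL bound, because $\cL(v)\ge q_0(E)\log(1/p_v(E))-\log2$. \qed

\paragraph{Proof of Claim~\ref{claim:marg}.} Let $q^\circ$ be the law of $(x,(g(J_i(x))|w_i|)_{i\le m})$. Its density relative to $\gamma$ is
\[
\prod_{i=1}^m\Big(1+\sgn(y_i)\prod_{j=1}^k\sgn(x_j)^{A_{ij}}\Big)
=\sum_{b\in\{0,1\}^m}\ \prod_{i}\sgn(y_i)^{b_i}\prod_j\sgn(x_j)^{(A^\top b)_j}.
\]
In particular $q^\circ\le2^m\gamma$. For a scalar standard Gaussian $G$ and any real $s$,
\[
\big|\E[\sgn(G)e^{\mathrm isG}]\big|\le\big(\E\sin^2(sG)\big)^{1/2}\le2^{-1/2}.
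\]
Therefore the characteristic functions of $q^\circ$ and $\gamma$ differ everywhere by at most
\[
\theta\coloneqq\sum_{b\ne0}2^{-\mathsf{wt}(A^\top b)/2},
\]
where $\mathsf{wt}$ counts odd entries. If $A$ is uniformly random and $b\neq0$, then $A^\top b$ is uniform modulo $2$. Hence $\E\theta\le2^m((1+2^{-1/2})/2)^k\le e^{-d/14}$. Fix $A$ with $\theta\le e^{-d/14}$.

The law $q_t$ arises from $q^\circ$ by a map $X\mapsto DX+(I-D^2)^{1/2}Z$, with $D$ diagonal and $D^2\preceq(1-\beta_1)I$. This map preserves $\gamma$. So $q_t\le2^m\gamma$, and the characteristic functions of $q_t$ and $\gamma$ differ at $\xi$ by at most $\theta e^{-\beta_1|\xi|^2/2}$. By Fourier inversion on the subspace, the two densities of $z$ differ pointwise by at most $\theta(2\pi\beta_1)^{-r}$. The ball $\{|z|^2\le d\}$ has volume at most $(\pi d)^r$. Splitting the integral at this ball gives
\begin{align*}
|q_t(\varphi)-\gamma(\varphi)|
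&\le(1+d)\,\theta\,(d/\beta_1)^r+2^me^{-d/4}\,\gamma\big((1+|z|^2)e^{|z|^2/4}\big)\\
&\le(1+d)e^{-d/14+d/200}+2^{m+r}(1+4r)e^{-d/4}\ \le\ e^{-d/16}
\end{align*}
for large $d$. \qed

\paragraph{Proof of Lemma~\ref{lem:gen}.} Let $K\ge1$ and $K_t=K/\sqrt{\overline\alpha_t}$. Then $K_{t-1}=\sqrt{\alpha_t}K_t$, and $K\le K_t\le\sqrt2K$ for $t\le n$.

We first define an ideal process that has the same noise as \eqref{eq:sampler} but may remember its past. By default, the conditional mean of $Y_{t-1}$ is $\sqrt{\alpha_t}Y_t$. In particular $Y_{n+1}\sim\gamma$. Let $J_i$ be computed from the $x$-part of $Y_{n+1}$. For each coordinate $y_i$ we make two exceptions to the default:
\begin{itemize}
\item at step $n+1$, we add $K_nJ_i$ to its mean;
\item at step $t=\iota(J_i)$, its mean is $\sqrt{\alpha_t}\,g(J_i)|y_i-K_tJ_i|$.
\end{itemize}
For $\iota(J_i)\le t\le n$, the difference $y_i-K_tJ_i$ at time $t$ is standard Gaussian given the $x$-coordinates, independently over $i$. The output therefore has law \eqref{eq:target}. To replace a coordinate $x_j$ by a fresh Gaussian, give it mean $0$ at step $n+1$ and mean $\sqrt{\alpha_n/\beta_{n+1}}\,x_j$ at step $n$. These linear maps need two neurons per coordinate.

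We now approximate the ideal means by networks. By the chain rule and data processing,
\begin{equation}\label{eq:chain}
\KL(q\,\|\,p_v)\le\sum_{t\le n+1}\frac{1}{2\beta_t}\,\E\big|\text{ideal mean at step }t-\text{network mean at step }t\big|^2,
\end{equation}
with expectations under the ideal process. At step $n+1$, replace $\mathbf 1\{x_j<0\}$ by $\mathsf{ReLU}(-x_j/\lambda)-\mathsf{ReLU}(-x_j/\lambda-1)$, which agrees with it outside $(-\lambda,0)$. This uses $2k+1$ neurons and has mean squared error at most $2mK^2N^2k\lambda$.

At a step $t\le n$, give $y_i$ the mean $\sqrt{\alpha_t}(y_i+\psi_t(y_i))$, where $\psi_t$ is the following continuous piecewise linear function. For each $j$ with $\iota(j)=t$, it equals $g(j)|y-K_tj|-y$ on $|y-K_tj|\le K/4$, and it returns linearly to zero at $|y-K_tj|=K/2$. It vanishes elsewhere. This function has at most $5\ell$ breakpoints, slopes $O(N)$ and magnitude at most $2KN$, so $5m\ell$ neurons suffice.

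Put $e=y_i-K_tJ_i$ if $t\ge\iota(J_i)$, and $e=y_i$ otherwise. The density of $e$ is at most twice the standard Gaussian density. The two means agree when $|e|\le K/4$, and they always differ by at most $2|e|+4KN$. The mean squared error at step $t$ is thus $O(mN^2e^{-K^2/64})$.

Choosing $K$, and then $1/\lambda$, polynomially large makes \eqref{eq:chain} at most $\varepsilon/4$. The network $v_t$ is $\sqrt{\alpha_t}/\beta_t$ times the departure of its mean from the default, so its weights are polynomially bounded. The coordinates involved have polynomially bounded second moments under the ideal process. Rounding the weights to a sufficiently fine inverse-polynomial precision therefore keeps \eqref{eq:chain} below $\varepsilon$. \qed

\section{Discussion}

The guarantee of \citet{liyan} rests on the ability of the networks to represent scores, and the ability to generate the data is no substitute. The difference is exponential for two-layer networks, and it can be a factor of nearly $T$ in size per step for any architecture. Among finite-dimensional linear classes, it disappears only for the Gaussian models of Theorem~\ref{thm:rigid}.

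Two questions remain open. Theorem~\ref{thm:any} measures size per step, and we do not have an unconditional separation in total size for general deep networks. We also have not shown that the good generators can be found efficiently. It would be useful to know whether some tractable training objective is consistent for the classes in Corollary~\ref{cor}.

\appendix

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\paragraph{The data.} Apply Lemma~\ref{lem:gen} with $m=1$, with $k+2$ sign bits, and with $A_{1j}=2^{j-1}$. Then $J_1$ encodes a pair $(b,b')\in\{0,1\}^k\times\{0,1\}^2$. For signs $\xi=(\xi_b)$ to be chosen, let $g(b,b')=-\xi_b$ if $b'=(1,1)$, and $g(b,b')=\xi_b$ otherwise. Let $\iota$ depend only on $b$, with $\ell=4\lceil2^k/n\rceil$. Replace the two coordinates that determine $b'$ by fresh Gaussians, and call the resulting law $q_0$. The lemma gives (a) for every $\xi$.

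Consider the event that $\sgn y=\xi_b$, where $b$ is now read from the signs of the output. It has probability $1/2$ under $\gamma$. By \eqref{eq:flip}, its probability under $q_0$ is at least $\frac34-\frac{k+1}{2}\sqrt{1-\overline\alpha_{n+1}}\ge\frac7{10}$. Hence $\TV(q_0,\gamma)\ge1/5$.

Let $\pi_b(x)$ be the conditional probability of the original bits $b$ given $x^{\mathsf{out}}=x$, and put $\tau_t=-\frac12\log\overline\alpha_t$. The bits $b'$ are independent of $(b,x^{\mathsf{out}})$, so averaging over them gives
\[
f_0=1+\frac12\sum_b\xi_bh_b,\qquad h_b(x,y)=\pi_b(x)\,(P_{\tau_{\iota(b)}}\sgn)(y).
\]
Here $|h_b|\le\pi_b$, $\sum_b\pi_b=1$ and $\gamma(\pi_b)=2^{-k}$. It follows that $f_t=P_{\tau_t}f_0$ takes values in $[1/2,3/2]$. By Cauchy--Schwarz, every $\varphi\in L^2(\gamma)$ also satisfies
\begin{equation}\label{eq:bessel}
\sum_b\langle\varphi,h_b\rangle^2\le\sum_b\gamma(\pi_b)\,\gamma(\pi_b\varphi^2)=2^{-k}\|\varphi\|^2 .
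\end{equation}

\paragraph{The lower bound.} Choose $\xi$ uniformly at random. By the Hermite expansion, the squared operator norm of $\nabla P_{\tau_t}$ on $L^2(\gamma)$ is
\[
\max_{j\ge1}j\,\overline\alpha_t^{\,j}\le\kappa_t\coloneqq\overline\alpha_t/(1-\overline\alpha_t).
\]
For $\|u\|=1$, the variable $U=\langle u,\nabla f_t\rangle=\frac12\sum_b\xi_b\langle(\nabla P_{\tau_t})^*u,h_b\rangle$ is a Rademacher sum. By \eqref{eq:bessel}, its variance is at most $s^2=2^{-k}\kappa_t/4$, and so $\E\exp(U^2/(4s^2))\le\sqrt2$. Let $M_t$ be the maximum of $|\langle u,\nabla f_t\rangle|/\|u\|$ over the nonzero $u\in\cF$. Jensen's inequality gives
\[
\E M_t^2\le4s^2\log(\sqrt2\cdot2^S)\le\tfrac54\,S\,2^{-k}\kappa_t .
\]
Moreover, with $\overline\alpha_0=1$,
\[
\sum_t\omega_t\kappa_t=\frac12\sum_t\frac{\overline\alpha_{t-1}-\overline\alpha_t}{1-\overline\alpha_t}\le\frac12\log\frac e{\beta_1}.
\]
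We can therefore fix $\xi$ with $16\sum_t\omega_tM_t^2\le10S2^{-k}\log(e/\beta_1)\le\eta$. For every $u\in\cF$,
\[
R_t(u)\ge\tfrac12\|u\|^2-2M_t\|u\|\ge\tfrac14\|u\|^2-4M_t^2 .
\]
Multiplying by $4\omega_t$, summing, and applying Lemma~\ref{lem:basic} proves (b). \qed

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Let $\mathsf G=\Delta-x\cdot\nabla=-\delta\nabla$ be the OU generator. It acts as $-j$ on the space $\mathcal H_j$ spanned by the Hermite polynomials of degree $j$. Put $[\varphi]_k=\sup_x|\varphi(x)|/(1+|x|)^k$. Constants below may depend on $d$, $k$ and $\cV$.

\subsection{Preliminaries}

Gaussian integration by parts in the definition of $P_\tau$ gives the first of the following bounds. The second follows from it for $\tau\geq1$, and is immediate for $\tau<1$:
\begin{equation}\label{eq:ou}
[\nabla P_\tau\varphi]_k\le\frac{Ce^{-\tau}}{\sqrt{1-e^{-2\tau}}}[\varphi]_k,
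\qquad
[P_\tau\varphi-\gamma(\varphi)]_{k+1}\le Ce^{-\tau}[\varphi]_k .
\end{equation}

All norms on $\cV$ are equivalent, so $|v_\tau(0)|+\mathsf{Lip}(v_\tau)\le C\|v\|_\star e^{-\tau}$. By Picard iteration and Gr\"onwall's inequality, \eqref{eq:cts} has a unique solution with $Y-O$ bounded. Each moment of $\mu_\sigma\coloneqq\mathsf{Law}(Y_\sigma)$ is bounded uniformly over $\sigma$ and over bounded sets of $v$. Girsanov's theorem on a finite interval shows that $\mu_\sigma$ has a positive density. Thus $p_v\in\mathcal Q$, and (i) implies (ii).

The minimizer \eqref{eq:vhat} is determined by the normal equations
\begin{equation}\label{eq:normal}
q_\tau(\widehat v_\tau\cdot u)=q_\tau(\delta u)=q_0(P_\tau\delta u)\qquad(u\in\cV).
\end{equation}
For $q_0\in\mathcal Q$, the bilinear form $q_\tau(u\cdot u')$ is positive definite and continuous in $\tau\in[0,\infty]$. The right side of \eqref{eq:normal} is $O(e^{-\tau}\|u\|)$ by \eqref{eq:ou}. So $\widehat v$ is admissible.

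\begin{claim}\label{claim:exp}
For admissible $v$, define
\[
h_\sigma(v)=2\int_\sigma^\infty P_{\tau-\sigma}\delta v_\tau\,\dd\tau,
\qquad
Q_\varphi(v)=2\int_0^\infty\langle h_\tau(v),v_\tau\cdot\nabla P_\tau\varphi\rangle\,\dd\tau .
\]
If $\varphi$ is continuous, $[\varphi]_k<\infty$ and $\|v\|_\star\le1$, then $Q_\varphi(v)=O(\|v\|_\star^2[\varphi]_k)$ and
\[
p_v(\varphi)=\gamma(\varphi)+\langle h_0(v),\varphi\rangle+Q_\varphi(v)+O(\|v\|_\star^3[\varphi]_k).
\]
\end{claim}

\begin{proof}
Apply It\^o's formula to $(P_{\tau-\sigma}\varphi)(Y_\tau)$ as $\tau$ decreases from $H$ to $\sigma$, and let $H\to\infty$. By \eqref{eq:ou} and the moment bounds,
\[
\mu_\sigma(\varphi)=\gamma(\varphi)+2\int_\sigma^\infty\mu_\tau(v_\tau\cdot\nabla P_{\tau-\sigma}\varphi)\,\dd\tau,
\qquad
\int_\sigma^\infty[v_\tau\cdot\nabla P_{\tau-\sigma}\varphi]_{k+1}\,\dd\tau\le C\|v\|_\star[\varphi]_k .
\]
Hence $\mu_\sigma(\varphi)=\gamma(\varphi)+O(\|v\|_\star[\varphi]_k)$, uniformly in $\sigma$. Substituting this estimate into the integral gives $\mu_\sigma(\varphi)=\gamma(\varphi)+\langle h_\sigma(v),\varphi\rangle+O(\|v\|_\star^2[\varphi]_k)$. One more substitution gives the claim.
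\end{proof}

\subsection{Necessity: (ii) implies (iii)}

Fix an admissible $a$, write $h=h_0(a)$, and take $q_0=p_{\eta a}$ with $\eta\to0$. Let $\Pi$ be the orthogonal projection onto $\cV$ in $L^2(\gamma)$. For $u,u'\in\cV$, Claim~\ref{claim:exp} and \eqref{eq:ou} give, uniformly in $\tau>0$,
\[
q_0(P_\tau\delta u)=\eta\langle\nabla P_\tau h,u\rangle+O(\eta^2e^{-\tau}),
\qquad
q_\tau(u\cdot u')=\langle u,u'\rangle+O(\eta).
\]
Since $\|\Pi\nabla P_\tau h\|=O(e^{-\tau})$, the normal equations yield
\begin{equation}\label{eq:vhatexp}
\widehat v_\tau=\eta\,\Pi\nabla P_\tau h+O(\eta^2e^{-\tau}).
\end{equation}

\paragraph{First order.} The function $h$ is continuous and centered, with polynomial growth. Test the identity $p_{\widehat v}=q_0$ against $h$. By Claim~\ref{claim:exp} and \eqref{eq:vhatexp}, the terms of order $\eta$ give
\[
2\int_0^\infty\|\Pi\nabla P_\tau h\|^2\,\dd\tau=\|h\|^2=2\int_0^\infty\|\nabla P_\tau h\|^2\,\dd\tau ,
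\]
where the second equality holds for every centered $h\in L^2(\gamma)$. So $\nabla P_\tau h\in\cV$ for all $\tau>0$. Now take $a_\tau=u\,\mathbf 1\{\tau\le s\}/(2s)$ with $u\in\cV$, and let $s\to0$. Then $h\to\delta u$ in $L^2(\gamma)$, and therefore $\nabla P_\tau\delta u\in\cV$.

Expand $\delta u=\sum_{j\ge1}w_j$ with $w_j\in\mathcal H_j$. The power series $\sum_je^{-j\tau}\nabla w_j$ takes values in $\cV$, so each coefficient $\nabla w_j$ is in $\cV$. Since $\cV$ consists of Lipschitz maps, $w_j=0$ for $j\ge3$. Also $w_j=\delta\nabla w_j/j\in\cW$. We have shown that
\[
\cW=\cW_1\oplus\cW_2\quad\text{with }\cW_j\subset\mathcal H_j,\qquad\text{and}\qquad\nabla\cW\subset\cV .
\]
In particular, $P_\tau\cW\subset\cW$. Furthermore, $u-\nabla(w_1+w_2/2)$ is annihilated by $\delta$, so
\begin{equation}\label{eq:split}
\cV=\nabla\cW+\{u\in\cV:\delta u=0\}.
\end{equation}

\paragraph{Second order.} Let $\varphi\in\mathcal H_n$, $n\ge1$, be orthogonal to $\cW$. If $h_0(a)=0$, then $\|\widehat v\|_\star=O(\eta^2)$ by \eqref{eq:vhatexp}. Since $h_0(\widehat v)\in\cW$, Claim~\ref{claim:exp} gives
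\[
p_{\widehat v}(\varphi)=O(\eta^4),\qquad q_0(\varphi)=\eta^2Q_\varphi(a)+O(\eta^3).
\]
So the quadratic form $Q_\varphi$ vanishes on the linear space $\{a:h_0(a)=0\}$. By polarization, any $a,\widetilde a$ in this space satisfy
\begin{equation}\label{eq:polar}
\int_0^\infty e^{-n\tau}\Big(\langle h_\tau(a),\widetilde a_\tau\cdot\nabla\varphi\rangle+\langle h_\tau(\widetilde a),a_\tau\cdot\nabla\varphi\rangle\Big)\dd\tau=0 .
\end{equation}
Choose $\zeta,\chi\in C_c^\infty(0,\infty)$ with $\zeta\ge0$, $\zeta\not\equiv0$, and $\chi=1$ near the support of $\zeta$. For $w\in\cW_j$, the path $a=\frac12(\chi-\chi'/j)\nabla w$ has $h_\tau(a)=\chi(\tau)w$, so $h_0(a)=0$. We pair it with two choices of $\widetilde a$.

First, let $\widetilde a=\zeta u$ with $u\in\cV$ and $\delta u=0$. Then $h_\tau(\widetilde a)=0$, and \eqref{eq:polar} gives $\langle w,u\cdot\nabla\varphi\rangle=0$. Because $\gamma(u\cdot\nabla(w\varphi))=0$, this means that $\langle\varphi,u\cdot\nabla w\rangle=0$.

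Second, let $\widetilde a=\frac12(\zeta-\zeta'/l)\nabla\widetilde w$ with $\widetilde w\in\cW_l$. Since $\int\zeta'e^{-n\tau}\dd\tau=n\int\zeta e^{-n\tau}\dd\tau$, equation \eqref{eq:polar} becomes
\begin{equation}\label{eq:triple}
(1-n/l)\,\langle w,\nabla\widetilde w\cdot\nabla\varphi\rangle+\langle\widetilde w,\nabla w\cdot\nabla\varphi\rangle=0 .
\end{equation}
Put $M=\gamma(w\widetilde w\varphi)/2$. The identity $2\nabla f\cdot\nabla g=\mathsf G(fg)-f\mathsf Gg-g\mathsf Gf$ gives
\[
\langle w,\nabla\widetilde w\cdot\nabla\varphi\rangle=(l+n-j)M,\quad
\langle\widetilde w,\nabla w\cdot\nabla\varphi\rangle=(j+n-l)M,\quad
\langle\varphi,\nabla w\cdot\nabla\widetilde w\rangle=(j+l-n)M .
\]
The left side of \eqref{eq:triple} therefore equals $(n/l)\langle\varphi,\nabla w\cdot\nabla\widetilde w\rangle$, and this inner product vanishes.

By \eqref{eq:split}, the function $u\cdot\nabla w$ is orthogonal to every such $\varphi$, for all $u\in\cV$ and $w\in\cW$. These $\varphi$ span a dense subspace of $(\cW+\R)^\perp$. Hence $u\cdot\nabla w\in\cW+\R$, which completes (iii).

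\subsection{Sufficiency: (iii) implies (i)}

Let $\mathcal E$ be the family of probability measures $e^w\gamma$ with $w\in\cW+\R$. Its members are Gaussian, and its natural parameter space is open. We use two standard facts.
\begin{itemize}
\item For $\mu\in\mathcal Q$, there is a unique $\pi(\mu)\in\mathcal E$ that agrees with $\mu$ on $\cW$. Its parameters depend smoothly on these moments, and it minimizes $\KL(\mu\,\|\,\cdot)$ over $\mathcal E$ \citep[Chapters 3 and 6]{brown}.
\item A weakly continuous probability solution of a Fokker--Planck equation with constant diffusion, and with a uniformly Lipschitz drift of linear growth, is determined by its initial value \citep[Chapter 9]{bkrs}.
\end{itemize}

\begin{claim}\label{claim:commute}
Suppose that $\mu_s\in\mathcal Q$ evolves under the generator $\mathsf A_s=\mathsf G+2u_s\cdot\nabla$, where $u_s\in\cV$ is bounded and measurable. Then so does $\nu_s=\pi(\mu_s)$.
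\end{claim}

\begin{proof}
Write $\nu_s=e^{w_s}\gamma$. By (iii), $\mathsf A_s$ maps $\cW+\R$ into itself. For $\varphi$ in this space and almost every $s$, we thus have $\frac{\dd}{\dd s}\nu_s(\varphi)=\mu_s(\mathsf A_s\varphi)=\nu_s(\mathsf A_s\varphi)$. For any polynomial or smooth compactly supported $\varphi$, differentiation and integration by parts give $\frac{\dd}{\dd s}\nu_s(\varphi)=\nu_s(\varphi\,\dot w_s)$ and $\nu_s(\mathsf A_s\varphi)=\nu_s(\varphi\,r_s)$, where
\[
r_s=\mathsf Gw_s+|\nabla w_s|^2+2\delta u_s-2u_s\cdot\nabla w_s\in\cW+\R .
\]
So $\dot w_s-r_s$ belongs to $\cW+\R$ and is orthogonal to that space in $L^2(\nu_s)$. It is therefore zero, and $\nu_s$ solves the Fokker--Planck equation. Uniqueness finishes the proof.
\end{proof}

Fix an admissible $v$, and let $\mu_\tau$ be the laws of its sampler. If two runs are started at time $H$ and driven by the same noise, Gr\"onwall's inequality bounds their final distance by $C_ve^{-H}$ times their initial distance. A run started from $\mu_H$ ends at $p_v$. By Claim~\ref{claim:commute}, a run started from $\pi(\mu_H)$ ends at $\pi(p_v)$. As $H\to\infty$, the moments of $\mu_H$ converge to those of $\gamma$, so both initial laws have bounded second moments. Hence $p_v=\pi(p_v)\in\mathcal E$. In particular, $p_v$ is Gaussian.

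Now let $q_0\in\mathcal Q$. Claim~\ref{claim:commute} with $u_s=0$ shows that $\nu_\tau=\pi(q_\tau)=e^{w_\tau}\gamma$ is the forward process started at $\pi(q_0)$. For $u\in\cV$, the function $u\cdot\nabla w_\tau-\delta u$ is in $\cW+\R$. Its mean under $q_\tau$ thus equals its mean under $\nu_\tau$, which is zero by integration by parts. By \eqref{eq:normal}, $\widehat v_\tau=\nabla w_\tau$.

The trained sampler is therefore the exact time reversal of $(\nu_\tau)$, and it carries $\nu_H$ to $\nu_0$. Letting $H\to\infty$ as above gives $p_{\widehat v}=\pi(q_0)$. This minimizes $\KL(q_0\,\|\,\cdot)$ over $\mathcal E$, which contains every $p_v$. \qed

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The reverse kernels for $v$ and for $0$ are Gaussian with covariance $\beta_tI$, and their means differ by $m_t=\beta_tv_t/\sqrt{\alpha_t}$. Hence
\[
\Lvb(v)-\Lvb(0)=\sum_t\frac{1}{2\beta_t}\,\E\Big[|m_t(X_t)|^2-2m_t(X_t)\cdot(X_{t-1}-\sqrt{\alpha_t}X_t)\Big].
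\]
Here $\Lvb(0)=\KL(q_0\,\|\,\gamma)<\infty$, because the chain with $v=0$ is stationary and reversible. Tweedie's formula gives $\E[X_{t-1}-\sqrt{\alpha_t}X_t\mid X_t]=\beta_t\nabla\log f_t(X_t)/\sqrt{\alpha_t}$, which yields the first identity. Under the chain with $v=0$, every $Y_t$ has law $\gamma$. The KL divergence from that chain to the chain with $v$ is thus $\sum_t\omega_t\|v_t\|^2$, and data processing gives the inequality. Finally, $\langle u,\nabla f_t\rangle=\langle\delta u,f_t\rangle$ for Lipschitz $u$. \qed

\end{document}
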